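\documentclass[10pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\cost}{\mathcal{C}}
\newcommand{\av}{\mathsf{m}}

\begin{document}

\begin{center}
{\Large \textbf{The Minimax Simulation Cost of Likelihood-Free Path Smoothing\\[2pt] in Strongly Mixing Hidden Markov Models}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We consider drawing a path from the joint smoothing distribution of a hidden Markov model whose observation density can be simulated but not evaluated. We determine, up to constant factors, the least expected number of simulator calls with which any algorithm can do this to a small total variation error $\delta$. The state space is non-atomic, the transition density is known, and both densities are bounded above and below. The observations lie on a $d$-dimensional torus, and their density is $s$-H\"older in the observation, with no regularity in the state. For $n$ observations that are not strongly clustered, which holds with high probability for data from the model, the minimax cost is of order
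$$
n+\Big(\frac{\sqrt n}{\delta}\Big)^{d/s}\,n^{\frac{d(s-2)_+}{s(d+2)}}.
$$
For fixed $\delta$ this is linear in $n$ if and only if $s\geq\max\{d/2,\,d(d-2)/4\}$. Algorithms that tie each simulated state to one time step, as particle methods for approximate Bayesian computation (ABC) do, have minimax cost of order $n(\sqrt n/\delta)^{d/s}$, which is larger by a power of $n$. Algorithms that never simulate twice at the same state gain nothing from smoothness above two. The optimum is attained by sharing one pool of simulations between all time steps and, when $s>2$, simulating again at a small fraction of the selected states.
\end{abstract}

\section{Introduction}\label{sec:intro}

Consider a hidden Markov model (HMM) with states $X_1,\dots,X_n$ in a space $E$ and $d$-dimensional observations $Y_1,\dots,Y_n$. The chain starts from a known point $x_0$ and has transition density $f(x,x')$ with respect to a probability measure $\nu$. Given the chain, the observations are independent, and $Y_k$ has density $g(X_k,\cdot)$. For a record $y_{1:n}$, the joint smoothing distribution is
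\begin{equation}\label{eq:smoother}
\Pi_g(dx_{1:n})\propto\prod_{k=1}^n f(x_{k-1},x_k)\,g(x_k,y_k)\,\nu(dx_k).
\end{equation}
Draws from $\Pi_g$ are needed to impute the hidden path and to make joint posterior statements about it. We study the case in which $f$ can be evaluated, but $g$ is available only through a simulator that returns a draw from $g(x,\cdot)$ at a chosen $x$.

The standard approach is ABC \cite{dean,jasra,mckinley}. Each particle at time $k$ receives a pseudo-observation, which is compared with $y_k$ at a tolerance $\epsilon$. Martin, Jasra, Singh, Whiteley and McCoy \cite{martin} analysed this approach for smoothing. They assumed that $f$ and $g$ are bounded above and below and that $g$ is Lipschitz in the observation. They showed that smoothed additive functionals have bias $\mathcal{O}(n\epsilon)$, and they combined this with a Monte Carlo bound for finite $n$ and finitely many particles. Their result describes what one scheme delivers for a given amount of simulation. It leaves open how much simulation the smoothing problem itself requires. In particular, must the price $\epsilon^{-d}$ of matching an observation be paid again at every time step?

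Our objectives are to
\begin{enumerate}
\item find the least number of simulator calls with which \emph{any} algorithm can sample the whole of \eqref{eq:smoother} to total variation error $\delta$;
\item identify which features of the usual ABC schemes prevent them from reaching it.
\end{enumerate}

We work with bounded densities, as in \cite{martin}, and allow any degree $s>0$ of H\"older smoothness in the observation. The observations lie on a torus, $\nu$ has no atoms, and no regularity in the state is imposed; see (A1) below. Write
\begin{equation}\label{eq:Tomega}
T=\frac{\sqrt n}{\delta},\qquad \omega=\frac{d(s-2)_+}{s(d+2)}.
\end{equation}
For $\delta$ below a constant, the minimax costs have the following orders, with no logarithmic gaps.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|cc}
 & one call per state & repeated calls allowed\\ \hline
each state tied to one time step & $n\,T^{d/(s\wedge2)}$ & $n\,T^{d/s}$\\
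states shared between time steps & $n+T^{d/(s\wedge 2)}$ & $n+T^{d/s}\,n^{\omega}$
\end{tabular}
\end{center}
All four lower bounds, and the upper bounds in the first row, hold for every record. The upper bounds in the second row hold for records that are not strongly clustered. Particle methods built on the ABC filter of \cite{jasra,martin} belong to the top left cell. The bottom right cell covers all algorithms. For example, with $d=4$, $s=2$ and $\delta$ fixed, these particle methods need at least order $n^2$ calls, whereas order $n$ suffices.

Several earlier works are related. Rates for ABC at a single observed point are obtained in \cite{barber} and, for nearest-neighbour ABC, in \cite{biau}. Barthelm\'e and Chopin \cite{barthelme} recycle simulations between independent observations within a Gaussian approximation of a parameter posterior. Luciano et al.\ \cite{luciano} match observed groups to a surplus of simulated groups in hierarchical models. The idea of sharing simulations is therefore not new. When $g$ can be evaluated and the model is strongly mixing, perfect path samples can be obtained at cost $\mathcal O(n^2)$ \cite{lee}, and the conditional backward sampling particle filter mixes in $\mathcal O(\log n)$ iterations \cite{karjalainen}. Applied to the ABC model, such methods stay in the first row of the table, as does the alive particle filter \cite{alive}. We know of no published lower bound for likelihood-free path smoothing that covers all algorithms, nor of an earlier appearance of the exponent $\omega$.

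In this setting, the main contributions are:
\begin{itemize}
\item lower bounds for all adaptive algorithms, which exhibit a change of regime at $s=2$;
\item a smoother that attains the general lower bound for every $d$ and $s$ on records that are not strongly clustered;
\item the exact order of the loss caused by tying states to time steps, and by making only one call per state.
\end{itemize}

Section \ref{sec:framework} defines the cost of smoothing and states the lower bounds. Section \ref{sec:methods} constructs the smoothers. Section \ref{sec:theory} bounds their error and gives the main theorem, and Section \ref{sec:summary} concludes. The longer proofs are deferred to the appendices.

\subsection{Notations}

We write $\TT^d=\mathbb R^d/\mathbb Z^d$, with Lebesgue measure and supremum distance $|u-u'|$. The Euclidean norm is $|\cdot|_2$. For $s>0$ put $J=\lceil s\rceil$. The norm $\|\varphi\|_s$ is the maximum of the supremum norms of the partial derivatives of $\varphi$ of orders $0,\dots,J-1$ and of the H\"older constants, with exponent $s-J+1$, of those of order $J-1$. Thus $s=1$ is the Lipschitz case. We set $\|\mu_1-\mu_2\|_{TV}=\sup_B|\mu_1(B)-\mu_2(B)|$. Positive constants $c,C$ may change from line to line, and $\asymp$ means equality up to such constants. They depend only on $d$, $s$, the bound $\rho$ in (A1) and, for $A$-spread records (Section \ref{sec:setup}), on $A$.

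\section{Likelihood-Free Smoothing}\label{sec:framework}

\subsection{Algorithms and their Cost}

Fix $d\geq1$, $s>0$ and $\rho>1$. The following assumption is used throughout.
\begin{itemize}
\item[(\textbf{A1})]
\begin{enumerate}
\item $E$ is a Borel subset of $\mathbb R^{d_x}$, and $\nu$ is a probability measure on $E$ without atoms.
\item $\rho^{-1}\leq f(x,x')\leq\rho$ for all $x,x'\in E$.
\item $g$ belongs to the class $\mathcal G$ of measurable functions on $E\times\TT^d$ such that, for every $x$, $g(x,\cdot)$ is a probability density with $g(x,\cdot)\geq\rho^{-1}$ and $\|g(x,\cdot)\|_s\leq\rho$.
\end{enumerate}
\end{itemize}
A density that is bounded below requires an observation space of finite volume. We take the torus to avoid boundary effects.

An \emph{algorithm} knows everything except $g$. Using a random seed and its previous answers, it chooses states $Z_1,Z_2,\dots$ by measurable rules and receives $U_i\sim g(Z_i,\cdot)$. Each such step is a \emph{call}. At a stopping time it returns a path $\widehat X_{1:n}$. Its cost is the supremum over $g\in\mathcal G$ of the expected number of calls. It is \emph{$\delta$-accurate} if $\|\mathrm{Law}(\widehat X_{1:n})-\Pi_g\|_{TV}\leq\delta$ for all $g\in\mathcal G$. We denote by $\cost=\cost(y_{1:n},\delta)$ the infimum of the costs of $\delta$-accurate algorithms.

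Two restrictions describe most methods in use.
\begin{itemize}
\item An algorithm is \emph{time-separated} if each state receives a label in $\{1,\dots,n\}$ before the first call at that state, and $\widehat X_k$ is either a state labelled $k$ or a state at which no call was made. This covers ABC particle smoothers with continuous proposals and the particle MCMC samplers \cite{andrieu} built from them. The kernel, tolerance, resampling rule and number of pseudo-observations are arbitrary.
\item An algorithm is \emph{single-call} if it almost surely never calls the simulator twice at the same state. This covers ABC with one pseudo-observation per particle. It also covers any method, however it is trained, whose only input from the simulator is a table of trajectories drawn from the model.
\end{itemize}
The optimal costs under the first, the second and both restrictions are $\cost^{\rm sep}$, $\cost^{\rm one}$ and $\cost^{\rm sep,one}$.

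\subsection{Lower Bounds}

Recall $T$ and $\omega$ from \eqref{eq:Tomega}. The following theorem is proved in Appendix \ref{app:lower}.

\begin{theorem}\label{theo:lower}
Assume (A1). There exist $c,\delta_0>0$ such that for any $n\geq1$, $0<\delta\leq\delta_0$ and $y_{1:n}$,
$$
\cost\geq c\,(n+T^{d/s}n^\omega),\qquad \cost^{\rm one}\geq c\,(n+T^{d/(s\wedge2)}),
$$
$$
\cost^{\rm sep}\geq c\,nT^{d/s},\qquad \cost^{\rm sep,one}\geq c\,nT^{d/(s\wedge2)}.
$$
If $y_1=\dots=y_n$, then also $\cost\geq c\,nT^{d/s}$.
\end{theorem}

\begin{rem}
The bounds hold for each fixed transition density satisfying (A1). The proof is one-sided. It considers perturbations that raise $g(x,\cdot)$ slightly on a very small ball around $y_k$ and lower it on a larger one. The smoothing distribution favours the perturbed states at time $k$. An algorithm that misses the small ball can find strong evidence against a state being perturbed, but almost none in favour.
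\end{rem}

\section{Simulation Methods}\label{sec:methods}

Define
$$
\bar g(u)=\int g(x,u)\nu(dx),\qquad p(x,u)=\frac{g(x,u)}{\bar g(u)},\qquad \pi_k(dx)=p(x,y_k)\nu(dx).
$$
Put $\tilde f=f/\rho$ and $\kappa=\rho^{-2}$, so that $\kappa\leq\tilde f\leq1$. Then $\Pi_g=\Pi^{(n)}$, where
$$
\Pi^{(a)}(dx_{1:a})\propto\prod_{k=1}^a\tilde f(x_{k-1},x_k)\,\pi_k(dx_k).
$$
The intractable density enters only through the one-step posteriors $\pi_k$. We first build a path from draws of these, and then show how to supply such draws approximately. The methods use only the simulator, draws from $\nu$ and evaluations of $f$.

\subsection{Assembling a Path}\label{sec:assembly}

The following procedure is a randomness recycler in the sense of Fill and Huber \cite{fill}. It uses the classical splitting $\tilde f=\kappa+(\tilde f-\kappa)$; compare \cite{nummelin}. It issues \emph{requests}, each for one state at a specified time. Fix $b=\lceil2\kappa^{-2}\rceil$. The procedure holds a path $x_{1:a}$, initially with $a=0$, and repeats the following round until $a=n$.
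\begin{enumerate}
\item Set $a'=(a+b)\wedge n$ and request a state $x'_k$ for each time $k=a+1,\dots,a'$. With probability $1-\prod_{k=a+2}^{a'}\tilde f(x'_{k-1},x'_k)$, discard these states and end the round.
\item With probability $\tilde f(x_a,x'_{a+1})$, append them, set $a=a'$ and end the round. Otherwise discard them.
\item While $a>0$: toss a coin with probability of heads $\kappa/\tilde f(x_{a-1},x_a)$, then delete $x_a$ and decrease $a$ by one, and end the round if the coin showed heads.
\end{enumerate}
If each request for time $k$ is answered by a fresh draw from $\pi_k$, the output has law $\Pi_g$ exactly (Lemma \ref{lem:assembly}). We answer a request by generating \emph{candidates} until one is accepted.

\subsection{Candidates from a Shared Pool}\label{sec:pool}

At the start, draw $M\geq2^d$ independent pairs $(Z_i,U_i)$ with $Z_i\sim\nu$ and $U_i\sim g(Z_i,\cdot)$. Let $h_0$ be the power of $1/2$ with $1\leq Mh_0^d<2^d$. Let $O$ range over the $2^d$ unit cubes that are products of the intervals $[0,1]$ and $[-1,0]$. A candidate for time $k$ is generated as follows.
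\begin{enumerate}
\item Find the least $h\in\{h_0,2h_0,4h_0,\dots,1/2\}$ such that each cube $y_k+hO$ contains the point $U_i$ of an unused pair. Call $h$ the \emph{radius} of the candidate. If there is no such $h$, return a fresh draw from $\nu$, with radius $h=1$.
\item In each cube take the unused point of least index, and write it as $u_O=y_k+hz_O$ with $z_O\in O$. Choose probability weights $w_O$ with $\sum_Ow_Oz_O=0$.
\item Select $O$ with probability $w_O$. Return the state paired with $u_O$, and mark this one pair as used.
\end{enumerate}
The weights exist. Otherwise some vector $v$ would satisfy $v\cdot z_O>0$ for all $O$, which fails for a cube whose signs are opposite to those of $v$.

By the \emph{history} we mean all the points $U_i$ of the pool and everything generated so far, except the states of unused pairs. Those states have not been inspected. Given the history, they are therefore independent with laws $p(x,U_i)\nu(dx)$, and the candidate has $\nu$-density
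\begin{equation}\label{eq:q}
q(x)=\sum_Ow_O\,p(x,u_O).
\end{equation}
If $s\leq2$, every candidate is accepted.

\subsection{Auditing a Candidate}\label{sec:audit}

The weights in \eqref{eq:q} are non-negative, so in general they leave a curvature error of order $h^2$. For $s>2$ we reduce it by rejection. Fix a parameter $\Lambda\geq1$ and, for a candidate $x$ of radius $h$, put $\ell=\Lambda h$. If $\ell>1/2$, accept the candidate. Otherwise proceed as follows.

Let $P(z,z')$ be the kernel of the orthogonal projection $P$ onto polynomials of degree less than $J$, in $L^2$ of the uniform probability on $[-1,1]^d$. To draw $W$, call the simulator at $x$ until the answer has the form $y_k+\ell W$ with $W\in[-1,1]^d$. To draw $\overline W$, do the same with a fresh state from $\nu$ at each call. From independent draws form the random polynomial
$$
R(z)=P(z,W)\sum_{i=0}^{J-1}\prod_{j=1}^i\{1-P(z,\overline W_j)\}.
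$$
Write $\av(\varphi)=\sum_Ow_O\,\varphi(z_O/\Lambda)$. From independent copies $R_0,\dots,R_{J-1}$ of $R$ form
$$
\Gamma=\{R_0(0)-\av(R_0)\}\sum_{i=0}^{J-1}\prod_{j=1}^i\{1-\av(R_j)\}.
$$
Both sums are truncated geometric series for a reciprocal, estimated with independent factors. This is a standard device; see \cite{lyne}. The variable $\Gamma$ estimates $p(x,y_k)/q(x)-1$.

The polynomial $R$ has bounded degree and coefficients, and $\sum_Ow_Oz_O=0$. Taylor's formula therefore gives $|\Gamma|\leq C_0\Lambda^{-2}$, with $C_0$ depending only on $d$ and $s$. Put $\alpha=2C_0\Lambda^{-2}$, and require $\Lambda\geq\Lambda_0:=1\vee2\sqrt{C_0}$, so that $\alpha\leq1/2$. With probability $1-\alpha$, accept $x$ without any simulation. Otherwise \emph{audit} it: compute $\Gamma$ and accept with probability $\frac12+(1-\frac\alpha2)\Gamma/\alpha$, which lies in $[0,1]$.

\subsection{The Two Smoothers}

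The \emph{pooled smoother} combines Sections \ref{sec:assembly}--\ref{sec:audit} with $\Lambda=\Lambda_0n^{1/(d+2)}$. For $s\leq 2$ there are no audits, and we put $\Lambda_0=1$.

The \emph{separated smoother} has no pool. It uses a fixed radius $h\leq1/2$ and $\Lambda=\Lambda_0$. For each candidate and each $O$, it draws fresh pairs $(Z,U)$ until $U\in y_k+hO$, and takes this point as $u_O$. The other steps are unchanged. This smoother is time-separated. For $s\leq2$, both smoothers are single-call.

\section{Theoretical Analysis}\label{sec:theory}

\subsection{Set-Up}\label{sec:setup}

The record is fixed. By Theorem \ref{theo:lower}, sharing cannot help when all observations coincide, so some condition on the record is needed. Let $N_k(r)=\#\{j:|y_j-y_k|\leq r\}$. We call the record \emph{$A$-spread} if
\begin{equation}\label{eq:spread}
\frac1n\sum_{k=1}^ne^{N_k(r)}\leq A\,e^{Anr^d}\qquad\text{for all }r>0.
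\end{equation}
Data from any model satisfying (A1) have this property with high probability, uniformly in $n$.

\begin{prop}\label{prop:spread}
Suppose that, given some hidden variables, $Y_1,\dots,Y_n$ are independent with densities at most $\rho$. Then $Y_{1:n}$ is $A$-spread with probability at least $1-C/A$, where $C$ depends only on $d$ and $\rho$.
\end{prop}

\begin{proof}
Put $A_0=2^{d+1}\rho$. By enlarging $C$ we may suppose $A\geq A_0+1$. Conditioning on the hidden variables and on $Y_k$ gives $\E e^{N_k(r)}\leq\exp(1+A_0nr^d)$. With $r_i=(i/n)^{1/d}$, monotonicity of $N_k$ gives
$$
\E\sup_{r>0}\frac{e^{-Anr^d}}n\sum_ke^{N_k(r)}\leq\sum_{i\geq1}\frac{e^{-A(i-1)}}n\sum_k\E e^{N_k(r_i)}\leq2e^{1+A_0}.
$$
Apply Markov's inequality.
\end{proof}

\subsection{Result}

The first theorem bounds the total error of the two smoothers. It is proved in Appendix \ref{app:upper}.

\begin{theorem}\label{theo:upper}
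Assume (A1), and fix $A$. There exists $C<\infty$ such that the following hold for all $n\geq1$.
\begin{enumerate}
\item If the record is $A$-spread and $M\geq Cn$, the pooled smoother has cost at most $CM$ and
$$
\|\mathrm{Law}(\widehat X_{1:n})-\Pi_g\|_{TV}\leq C\,n^{\frac12+\frac{(s-2)_+}{d+2}}\,M^{-s/d}.
$$
\item For every record, the separated smoother with radius $h\leq1/2$ has cost at most $Cnh^{-d}$ and total variation error at most $C\sqrt n\,h^s$.
\end{enumerate}
In both cases the expected number of evaluations of $f$ is at most $Cn$.
\end{theorem}

The main result follows by comparison with the lower bounds.

\begin{theorem}\label{theo:main}
Assume (A1), and fix $A$. Uniformly over $n\geq1$, $0<\delta\leq\delta_0$ and $A$-spread records,
$$
\cost\asymp n+\Big(\frac{\sqrt n}\delta\Big)^{d/s}n^{\frac{d(s-2)_+}{s(d+2)}},\qquad
\cost^{\rm one}\asymp n+\Big(\frac{\sqrt n}\delta\Big)^{d/(s\wedge2)}.
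$$
Uniformly over $n\geq1$, $0<\delta\leq\delta_0$ and all records,
$$
\cost^{\rm sep}\asymp n\Big(\frac{\sqrt n}\delta\Big)^{d/s},\qquad
\cost^{\rm sep,one}\asymp n\Big(\frac{\sqrt n}\delta\Big)^{d/(s\wedge2)}.
$$
\end{theorem}

\begin{proof}
The lower bounds are Theorem \ref{theo:lower}. For $\cost$ and $\cost^{\rm sep}$, apply Theorem \ref{theo:upper} with $M=\lceil C(n+T^{d/s}n^\omega)\rceil$ and $h=cT^{-1/s}$ respectively. For $s\leq2$ these algorithms are single-call. For $s>2$, the class $\mathcal G$ is contained in the class with parameters $(2,d\rho)$ in place of $(s,\rho)$. The smoothers for that class give the two single-call bounds.
\end{proof}

\begin{rem}
For fixed $\delta\leq\delta_0$ and $A$-spread records, $\cost\asymp n^\gamma$ with $\gamma=\max\{1,\,d/(2s)+\omega\}$. For $s\leq2$, we have $\gamma=1$ exactly when $s\geq d/2$. For $s>2$, we have $\gamma=1$ exactly when $4s\geq d(d-2)$. Hence linear cost is possible if and only if $s\geq\max\{d/2,\,d(d-2)/4\}$. Since $\omega<1$, the exponent $1+d/(2s)$ of time-separated methods is strictly larger than $\gamma$ for every $d$ and $s$. None of the constants depends on $d_x$ except through $\rho$.
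\end{rem}

\begin{rem}
The exponent $\omega$ can be read from the algorithm. The pool resolves distances $h\asymp M^{-1/d}$. An audit at scale $\ell$ costs about $\ell^{-d}$ calls, and it is needed for a fraction $(h/\ell)^2$ of the candidates. Equating $n(h/\ell)^2\ell^{-d}$ with $M$ gives $\ell/h\asymp n^{1/(d+2)}$. The remaining error is $h^2\ell^{s-2}$ per time step, and these errors add in squares. Theorem \ref{theo:lower} shows that no algorithm improves on this balance.
\end{rem}

\begin{rem}
Bornn et al.\ \cite{bornn} show that one pseudo-observation per proposal is nearly optimal for sampling a fixed ABC target with the uniform kernel. Here the target is the exact smoother. For $A$-spread records, $s>2$ and $d>4$, repeated calls at the same state save a power of $n$, because they can be used to reduce the bias.
\end{rem}

\section{Summary}\label{sec:summary}

Under (A1), and for small $\delta$ and spread records, we have found the order of the minimax number of simulator calls needed to sample the joint smoothing distribution. For $s\leq2$, the cost of matching observations is added to the length of the series, whereas in particle ABC it is multiplied by it. For $s>2$, the additional smoothness can be used only by returning to states that have already been simulated, and the factor $n^\omega$ is unavoidable.

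The results have limits. The mixing assumption is strong, and the constants have not been optimised, so the smoothers establish rates and are not tuned for practical use. The pooled smoother is a batch method that stores its pool. The lower bounds use the absence of regularity in the state, and do not cover finite state spaces or classes with prescribed smoothness in $x$. We have not treated observation spaces with boundaries or tails, or unknown static parameters.

\appendix

\section{Error and Cost of the Smoothers}\label{app:upper}

For $S\subseteq\{1,\dots,n\}$, let $D(S)$ be the total number of candidates generated for times in $S$.

\begin{proof}[Proof of Theorem \ref{theo:upper}]
\emph{Number of candidates.} Given the history, each candidate is accepted with probability at least $1/2$ (Lemma \ref{lem:candidate}). If $D(S)\geq t$, then either at least $t/4$ requests were made for times in $S$, or fewer than $t/4$ of the first $t$ candidates for these times were accepted. Lemma \ref{lem:assembly}(ii) and a binomial tail bound give $\PP(D(S)\geq t)\leq C^{|S|}e^{-ct}$ for non-empty $S$. Hence $\E e^{cD(S)/2}\leq C^{|S|}$. By Jensen's inequality there is $c_0>0$ with
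\begin{equation}\label{eq:demand}
\E e^{c_0D(S)}\leq e^{|S|}\qquad\text{for every }S.
\end{equation}
In particular, the algorithm terminates, and the expected number of candidates is at most $n/c_0$. Each requested state causes at most two evaluations of $f$: one when it is proposed and one when it is deleted. This proves the last claim of the theorem.

\emph{Error.} Compare the actual run of the assembly procedure with a run in which requests are answered by fresh draws from the $\pi_k$. Its own coins have the same conditional laws in both runs. Given its previous coins and answers, the actual answer to a request for time $k$ has a mixture law. The mixture is over the index of the accepted candidate and the history before that candidate, and its components are the laws $q^*$ of Lemma \ref{lem:candidate}. For each component,
$$
\mathrm{KL}(q^*\,|\,\pi_k)\leq\|dq^*/d\pi_k-1\|_\infty^2\leq C\Lambda^{2(s-2)_+}h^{2s}.
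$$
We use convexity of the Kullback--Leibler divergence for each request, and the chain rule over requests. The output is a function of the coins and answers, and in the second run it has law $\Pi_g$ by Lemma \ref{lem:assembly}(i). Pinsker's inequality then gives
\begin{equation}\label{eq:kl}
\|\mathrm{Law}(\widehat X_{1:n})-\Pi_g\|_{TV}^2\leq C\Lambda^{2(s-2)_+}\,\E\sum_{\text{candidates}}h^{2s}.
\end{equation}

\emph{Conclusion.} For the pooled smoother, insert Lemma \ref{lem:radii} and $\Lambda=\Lambda_0n^{1/(d+2)}$ into \eqref{eq:kl}. The pool takes $M$ calls. By Lemma \ref{lem:candidate}, the conditional expected cost of auditing each candidate is at most $C\Lambda^{-d-2}h_0^{-d}\leq CM/n$. The total expected cost is therefore at most $CM$.

For the separated smoother, the right side of \eqref{eq:kl} is at most $Cnh^{2s}$. Each candidate takes at most $2^d\rho h^{-d}$ expected calls to generate, and at most $Ch^{-d}$ to audit.
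\end{proof}

\subsection{Technical Results}

\begin{lem}\label{lem:assembly}
Assume (A1), and consider the procedure of Section \ref{sec:assembly}.
\begin{enumerate}
\item[(i)] If every request for time $k$ is answered by a fresh draw from $\pi_k$, the output has law $\Pi_g$.
\item[(ii)] Let the answers be arbitrary, provided that they do not anticipate the coins of the procedure. For any non-empty $S$, the probability of at least $t$ requests for times in $S$ is at most $C^{|S|}e^{-ct}$.
\end{enumerate}
\end{lem}

\begin{proof}
We start with (ii), which also gives termination. Let $a_t$ be the length of the path at the start of round $t$. For the analysis, count the final round as an increase by $b$, and let $a_t$ increase by $b$ at each later step.

A round passes step 1 with conditional probability at least $\kappa^{b-1}$. It then gains $b$ with probability at least $\kappa$. Otherwise its loss is stochastically dominated by a geometric variable $G$ of mean $1/\kappa$. Since $\kappa b>1/\kappa$, there is $\lambda>0$ with $\kappa e^{-\lambda b}+(1-\kappa)\E e^{\lambda G}<1$. A round that ends at step 1 leaves the length unchanged. So there is a constant $\theta<1$ such that $\theta^{-t}e^{-\lambda a_t}$ is a supermartingale.

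Let $S'$ be the set of $a\in\{0,\dots,n-1\}$ such that $\{a+1,\dots,a+b\}$ meets $S$. Then $|S'|\leq b|S|$. Let $\tau_1<\tau_2<\cdots$ be the rounds that start with a length in $S'$. On $\{\tau_t<\infty\}$, divide $\{1,\dots,t\}$ into consecutive groups as follows. A group that begins at $i$ ends at the last $j\leq t$ with $a_{\tau_j}=a_{\tau_i}$. Different groups begin at different lengths, so there are at most $|S'|$ groups.

For fixed $i\leq j$, optional stopping bounds the conditional probability of $\{\tau_j<\infty,\ a_{\tau_j}=a_{\tau_i}\}$, given the past at $\tau_i$, by $\theta^{j-i}$. By successive conditioning, a given division into $m$ groups has probability at most $\theta^{t-m}$. With $\theta'=(1-\theta)/2$,
$$
\PP(\tau_t<\infty)\leq\sum_{m=1}^{|S'|\wedge t}\binom{t-1}{m-1}\theta^{t-m}\leq(\theta')^{-|S'|}(\theta+\theta')^{t-1}.
$$
Only the rounds $\tau_i$ make requests for times in $S$, and each makes at most $b$. This proves (ii).

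For (i), we show by induction that, given the lengths so far, a current path of length $a$ has law $\Pi^{(a)}$. There is nothing to prove when the new length is $0$. The event that a round ends at step 1 is independent of $x_{1:a}$. On the event that it ends at step 2, the law of the extended path is proportional to $\Pi^{(a')}$. Finally, given $x_{1:a}$, the probability that it ends at step 3 with new length $j\geq1$ is
$$
r(x_a)\,\frac{\kappa}{\tilde f(x_j,x_{j+1})}\prod_{k=j+2}^a\Big\{1-\frac\kappa{\tilde f(x_{k-1},x_k)}\Big\},
$$
where $r(x_a)$ is the probability of reaching step 3. On multiplying by $\Pi^{(a)}$, the factor $\tilde f(x_j,x_{j+1})$ cancels. Integrating out $x_{j+1:a}$ leaves a multiple of $\Pi^{(j)}$. This completes the induction. Termination is determined by the lengths, so the output has law $\Pi^{(n)}$.
\end{proof}

\begin{lem}\label{lem:candidate}
Assume (A1). Condition on the history before a candidate for time $k$ is selected, and let $h$ be its radius. The candidate is accepted with probability at least $1/2$. Its law $q^*$ given acceptance satisfies
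$$
\|dq^*/d\pi_k-1\|_\infty\leq C\Lambda^{(s-2)_+}h^s.
$$
The expected number of calls spent on auditing it is at most $C\Lambda^{-d-2}h^{-d}$.
\end{lem}

\begin{proof}
The density $\bar g$ satisfies the same bounds as $g(x,\cdot)$. Hence $p\geq\rho^{-2}$ and $\|p(x,\cdot)\|_{s\wedge2}\leq C$. By \eqref{eq:q}, Taylor's formula and $\sum_Ow_Oz_O=0$,
$$
|q(x)/p(x,y_k)-1|\leq Ch^{s\wedge2}.
$$
This also holds for a draw from $\nu$, for which $q=1$ and $h=1$. It settles the case $s\leq2$. It also settles the case $s>2$ with $\Lambda h>1/2$, since then $h^2\leq C\Lambda^{s-2}h^s$.

Now let $s>2$ and $\ell=\Lambda h\leq1/2$. An audit occurs with probability $\alpha=2C_0\Lambda^{-2}\leq 1/2$. It uses $J^2$ draws of $W$ or $\overline W$, each taking at most $\rho(2\ell)^{-d}$ expected calls. This gives the claims on acceptance and cost.

Fix the candidate $x$. Let $G$ and $\overline G$ be the densities of $W$ and $\overline W$ with respect to the uniform probability on $[-1,1]^d$. They are proportional to $g(x,y_k+\ell z)$ and $\bar g(y_k+\ell z)$, and they lie between $\rho^{-2}$ and $\rho^2$. As a function of $z$, $H=G/\overline G$ is proportional to $p(x,y_k+\ell z)$. Therefore
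\begin{equation}\label{eq:ratio}
H(0)/\av(H)=p(x,y_k)/q(x).
\end{equation}
Let $\|\cdot\|_*$ be the usual $C^2$ norm on $[-1,1]^d$, which is submultiplicative up to a constant. We have
\begin{equation}\label{eq:second}
|\varphi(0)-\av(\varphi)|\leq C\Lambda^{-2}\|\varphi\|_*.
\end{equation}
By rescaling, $G-1$, $\overline G-1$ and $H-1$ have $*$-norm at most $C\ell$. Since $s>2$, $G$ differs from its Taylor polynomial of degree $J-1$ at $0$ by at most $C\ell^s$ in $*$-norm. The operator $P$ fixes this polynomial and is bounded for $\|\cdot\|_*$. Hence $\|PG-G\|_*\leq C\ell^s$, and the same holds for $\overline G$. By independence and summation of the geometric series,
$$
\E R=(PG)\sum_{i<J}(1-P\overline G)^i,\qquad G\sum_{i<J}(1-\overline G)^i=H-H(1-\overline G)^J.
$$
As $J\geq s$, it follows that $\|\E R-H\|_*\leq C\ell^s$. Using independence again, together with \eqref{eq:second}, $|1-\av(H)|\leq C\ell$ and $\av(H)\geq\rho^{-4}$,
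\begin{align*}
\E\Gamma&=\{\E R(0)-\av(\E R)\}\sum_{i<J}\{1-\av(\E R)\}^i\\
&=\{H(0)-\av(H)+\mathcal O(\Lambda^{-2}\ell^s)\}\Big\{\frac1{\av(H)}+\mathcal O(\ell^s)\Big\}
=\frac{H(0)}{\av(H)}-1+\mathcal O(\Lambda^{-2}\ell^s),
\end{align*}
uniformly in $x$. The overall probability of accepting $x$ is
$$
1-\alpha+\alpha/2+(1-\alpha/2)\E\Gamma=(1-\alpha/2)(1+\E\Gamma).
$$
By \eqref{eq:ratio}, the $\nu$-density of $q^*$ is thus proportional to
$$
q(x)(1+\E\Gamma)=p(x,y_k)\{1+\mathcal O(\Lambda^{-2}\ell^s)\}.
$$
The integral of this function is $1+\mathcal O(\Lambda^{-2}\ell^s)$, and it is at least $3/4$ because $|\Gamma|\leq1/4$. Since $\Lambda^{-2}\ell^s=\Lambda^{s-2}h^s$, the result follows.
\end{proof}

\begin{lem}\label{lem:radii}
Assume (A1). If the record is $A$-spread and $M\geq Cn$, the pooled smoother satisfies
$$
\E\sum_{\rm candidates}h^{2s}\leq CnM^{-2s/d}.
$$
\end{lem}

\begin{proof}
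Let $\bar h_k$ be the largest radius of a candidate for time $k$. For $r\in\{h_0,2h_0,4h_0,\dots,1/2\}$, put $D_{j,r}=D(\{l:|y_l-y_j|\leq6r\})$. Let $L_{j,r}$ be the least number of pool points in any of the cubes $y_j+rO$.

Suppose $\bar h_k>h_0$. Choose $j$ to maximise $\bar h_j-|y_j-y_k|/2$, and put $r=\bar h_j/2$. By maximality and the triangle inequality,
$$
\bar h_k\leq2r,\qquad|y_j-y_k|\leq4r,\qquad\bar h_l\leq2r+|y_l-y_j|/2\quad\text{for all }l.
$$
In particular $r\geq h_0$. When a candidate of radius $2r$ was generated for time $j$, all pool points in some cube $y_j+rO$ had been used. If one of them was used for time $l$, then
$$
|y_l-y_j|\leq r+\bar h_l\leq3r+|y_l-y_j|/2,
$$
so $|y_l-y_j|\leq6r$. Each candidate uses at most one point, and hence $L_{j,r}\leq D_{j,r}$. The candidates for time $k$ are among those counted by $D_{j,r}$. Therefore
\begin{equation}\label{eq:charge}
\sum_{\rm candidates}h^{2s}\leq h_0^{2s}D(\{1,\dots,n\})+\sum_r(2r)^{2s}\sum_{j=1}^nD_{j,r}\,\I\{L_{j,r}\leq D_{j,r}\}.
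\end{equation}

Put $m=Mr^d/(2\rho)$. Whatever the dependence between the two counts,
$$
D_{j,r}\,\I\{L_{j,r}\leq D_{j,r}\}\leq m\,\I\{L_{j,r}\leq m\}+D_{j,r}\,\I\{D_{j,r}\geq m\}.
$$
The number of pool points in each cube is binomial with mean at least $2m$, so $\PP(L_{j,r}\leq m)\leq2^de^{-m/4}$. By \eqref{eq:demand} and \eqref{eq:spread},
$$
\sum_j\E[D_{j,r}\,\I\{D_{j,r}\geq m\}]\leq Ce^{-c_0m/2}\sum_je^{N_j(6r)}\leq Cn\exp\{-c_0m/2+An(6r)^d\}.
$$
If $M/n$ exceeds a large enough constant, the exponent is at most $-c_0m/4$. The expectation of \eqref{eq:charge} is then at most
$$
Cnh_0^{2s}+Cn\sum_rr^{2s}e^{-cMr^d}\leq CnM^{-2s/d}.\qedhere
$$
\end{proof}

\section{Lower Bounds}\label{app:lower}

Fix a $\delta$-accurate algorithm with cost $M<\infty$. A \emph{test family} is a measurable family of densities $g_\beta$ on $\TT^d$, together with a law $\mu$ for $\beta$, such that each $g_\beta$ satisfies the bounds in part 3 of (A1) and
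$$
\tfrac12\leq g_\beta\leq\tfrac32,\qquad\int g_\beta(u)\mu(d\beta)=1\quad\text{for all }u.
$$
In the \emph{independent experiment}, we run the algorithm and give each state a fresh parameter $\beta\sim\mu$ when it is first called or returned. All calls at that state are answered from $g_\beta$. Lemma \ref{lem:transfer} shows that the guarantees of the algorithm carry over to this experiment. In particular, the number $I$ of calls satisfies $\E I\leq M$. The two restrictions carry over as well, since the laws of the seed and finitely many answers are equivalent in all our experiments.

The \emph{transcript} consists of the seed and all answers, and it determines the output. Given the transcript, the parameters of distinct states are independent, and that of $x$ has law proportional to
\begin{equation}\label{eq:post}
\mu(d\beta)\prod_{i:Z_i=x}g_\beta(U_i).
\end{equation}
Let $I(r)$ count the calls $i$ such that, for some $k$, $Z_i=\widehat X_k$ and $|U_i-y_k|\leq r$. Each answer has conditional density at most $3/2$. Hence
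\begin{equation}\label{eq:hits}
\E I(r)\leq\tfrac32MV(r),\qquad V(r)=\min\{1,\,n(2r)^d\}.
\end{equation}
For a time-separated algorithm, $k$ must be the label of $Z_i$, which is fixed before $U_i$ is drawn. In that case \eqref{eq:hits} holds with $V(r)=(2r)^d$. It also holds with this $V$, for any algorithm, if $y_1=\dots=y_n$.

\begin{proof}[Proof of Theorem \ref{theo:lower}]
\emph{Step 1: a test family.} Let $1/\ell\geq2$ be an integer, and let $0<\tau\leq\tau_0:=2^{-d-2}$. Fix a smooth $\chi:\mathbb R^d\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]^d$ and has support in $(-1,1)^d$. Put $\Phi(z)=\chi(z)(1,z,|z|_2^2)\in\mathbb R^{d+2}$. For each point $o$ of the grid of spacing $\ell$ in $\TT^d$, define
$$
\Phi_o(u)=\Phi\Big(\frac{u-o}\ell\Big)-\ell^d\int\Phi(z)dz,
$$
where $u-o$ is represented in $[-\frac12,\frac12)^d$. Under $\mu$, let the components $\beta_o$ of $\beta$ be independent and uniform on the Euclidean unit ball of $\mathbb R^{d+2}$. Set
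$$
g_\beta=1+\epsilon\sum_o\beta_o\cdot\Phi_o.
$$
There are $\ell^{-d}$ grid points, and at most $2^d$ of the localised terms are non-zero at any $u$. So this is a test family whenever $0<\epsilon\leq c_1\ell^s$, for a small constant $c_1$.

For each $k$, choose a grid point $o_k$ with $z_k=(y_k-o_k)/\ell\in[-\frac12,\frac12]^d$. Put $v_k=(\tau^2-|z_k|_2^2,\,2z_k,\,-1)$. Then $1\leq|v_k|_2\leq C$ and
$$
v_k\cdot\Phi(z)=\chi(z)\,(\tau^2-|z-z_k|_2^2).
$$
The integral of this function is at least $-C$ and at most $2^d\tau^2-d/12\leq0$. Define
$$
\xi_k(\beta)=\frac{v_k\cdot\beta_{o_k}}{|v_k|_2},\qquad\varphi_k=\frac{\epsilon\,v_k\cdot\Phi_{o_k}}{|v_k|_2}.
$$
If the coordinates of $\beta$ orthogonal to $\xi_k$ are held fixed, then $g_\beta(u)$ is affine in $\xi_k$ with slope $\varphi_k(u)$. Moreover,
\begin{equation}\label{eq:phi}
\varphi_k(y_k)\geq c\,\epsilon\tau^2,\qquad\varphi_k(u)\leq\epsilon\tau^2\,\I\{|u-y_k|\leq\tau\ell\}+C\epsilon\ell^d.
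\end{equation}
We apply Lemma \ref{lem:transfer} to $F(\beta^1,\dots,\beta^n)=\tanh\{n^{-1/2}\sum_k\xi_k(\beta^k)\}$.

\emph{Step 2: the smoother.} Under $\mu$, $\xi_k$ has a symmetric law $\sigma$ on $[-1,1]$ that depends only on $d$. Given $\xi_k$, the orthogonal coordinates have mean zero. Under $g_\beta(y_k)\mu(d\beta)$, the law of $\xi_k$ is therefore $\{1+\varphi_k(y_k)\xi\}\sigma(d\xi)$. Apply Lemma \ref{lem:response} with $e^\circ=0$, for which $\Psi(0)=0$. By \eqref{eq:phi}, there is a constant $c_2>0$ such that
\begin{equation}\label{eq:target}
F^*\geq c_2\sqrt n\,\epsilon\tau^2\qquad\text{whenever }\sqrt n\,\epsilon\tau^2\leq1.
\end{equation}

\emph{Step 3: the algorithm.} Condition on a transcript whose outputs are distinct. Write $\xi_k$ for the value of $\xi_k(\cdot)$ at the parameter of $\widehat X_k$. For each $k$, condition also on the coordinates of that parameter orthogonal to $\xi_k$. By \eqref{eq:post}, $\xi_1,\dots,\xi_n$ are then independent. Each has a density on a symmetric subinterval of $[-1,1]$, with logarithmic derivative
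$$
\sum_{i:Z_i=\widehat X_k}\frac{\varphi_k(U_i)}{g_\beta(U_i)}\leq\lambda_k:=2\sum_{i:Z_i=\widehat X_k}\varphi_k(U_i)_+.
$$
On the same interval, let $\xi'_k$ have density proportional to $e^{\lambda_k\xi}$, and let $\xi''_k$ be uniform. The likelihood ratios are monotone, so the quantile coupling gives $\xi_k\leq\xi'_k$ and $\xi''_k\leq\xi'_k$. Also $\E(\xi_k'-\xi_k'')=\E\xi'_k\leq\lambda_k$, because the derivative of this mean in $\lambda_k$ is a variance, and so is at most one.

The function $\tanh$ is increasing, $1$-Lipschitz and odd, and $\sum_k\xi''_k$ is symmetric. So the conditional mean of $\widehat F$ is at most $n^{-1/2}\sum_k\lambda_k$. Since the outputs are distinct, each call contributes to at most one $\lambda_k$. By \eqref{eq:phi},
$$
\sum_k\lambda_k\leq2\epsilon\tau^2I(\tau\ell)+C\epsilon\ell^dI.
$$
When the outputs are not distinct, $\widehat F=-1$. Taking expectations and using \eqref{eq:hits},
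\begin{equation}\label{eq:alg}
\E\widehat F\leq Cn^{-1/2}M\epsilon\,\{\tau^2V(\tau\ell)+\ell^d\}.
\end{equation}

\emph{Step 4: choice of scales.} Choose $\epsilon$ so that $c_2\sqrt n\,\epsilon\tau^2=4\delta$. For $\delta_0$ small, \eqref{eq:target} applies, and Lemma \ref{lem:transfer} gives $\E\widehat F\geq2\delta$. The constraint $\epsilon\leq c_1\ell^s$ reads
$$
\ell\geq\ell_*:=\Big(\frac{4}{c_1c_2T\tau^2}\Big)^{1/s}.
$$
If $\ell_*\leq1/2$, we can take $\ell=1/\lfloor1/\ell_*\rfloor\in[\ell_*,2\ell_*]$. Then \eqref{eq:alg} yields
\begin{equation}\label{eq:master}
M\geq\frac{cn}{V(\tau\ell)+\ell^d\tau^{-2}},\qquad\ell\asymp(T\tau^2)^{-1/s}.
\end{equation}

First take $\tau=\tau_0$. Then $\ell_*\leq1/2$ if $\delta_0$ is small. The bounds $V\leq1$ and $V(r)\leq n(2r)^d$ give $M\geq cn$ and $M\geq cT^{d/s}$. For a time-separated algorithm or a constant record, $V(r)=(2r)^d$ gives $M\geq cnT^{d/s}$.

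Next let $s>2$, and take $\tau=\tau_0n^{-1/(d+2)}$. Both terms in the denominator of \eqref{eq:master} are at most $C\ell^dn^{2/(d+2)}$. If $\ell_*\leq1/2$, we obtain
$$
M\geq c\,n^{d/(d+2)}\big(Tn^{-2/(d+2)}\big)^{d/s}=c\,T^{d/s}n^\omega.
$$
If $\ell_*>1/2$, then $Tn^{-2/(d+2)}\leq C$, and the same inequality follows from $M\geq cn$. This proves everything except the single-call bounds for $s>2$.

\emph{Step 5: single-call algorithms.} Now let $\beta$ be uniform on $\TT^d$, and put
$$
\psi(u)=\frac1d\sum_{j=1}^d\cos(2\pi u_j),\qquad g_\beta(u)=1+\epsilon\psi(u-\beta),\qquad\xi_k(\beta)=\psi(\beta-y_k).
$$
This is a test family for a small constant $\epsilon\in(0,1/2]$. Under $\mu$, $\xi_k$ has a symmetric law $\sigma$ that depends only on $d$. Given $\xi_k$, each $\cos2\pi(\beta_j-y_{k,j})$ has mean $\xi_k$ by exchangeability, and each $\sin2\pi(\beta_j-y_{k,j})$ has mean zero. By the addition formula, the law of $\xi_k$ under $g_\beta(u)\mu(d\beta)$ is
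$$
\{1+\epsilon\psi(u-y_k)\xi\}\,\sigma(d\xi).
$$
Take $\sigma_2$ and $\Psi$ from Lemma \ref{lem:response} with $e^\circ=\epsilon$, and let $F=\tanh\{n^{-1/2}\sum_k(\xi_k(\beta^k)-\epsilon\sigma_2)\}$. Then $F^*=\Psi(\epsilon,\dots,\epsilon)$. Given a transcript with distinct outputs, the mean of $\widehat F$ is $\Psi(e)$. Here $e_k=\epsilon\psi(U-y_k)$ if the only call at $\widehat X_k$ returned $U$, and $e_k=0$ if no call was made there.

With $c_3$ as in Lemma \ref{lem:response}, put $\zeta=4/(c_3T)$ and $r=\{d\zeta/(8\epsilon)\}^{1/2}$. For $\delta_0$ small, $\zeta\leq\epsilon\wedge n^{-1/2}$. We have $1-\psi(u)\geq8|u|^2/d$. Hence $e_k\leq\epsilon$ for all $k$, and $e_k\leq\epsilon-\zeta$ for all but at most $I(r)$ indices. Lemma \ref{lem:response} gives
$$
F^*-\E[\widehat F\,|\,\text{transcript}]\geq c_3n^{-1/2}\zeta\,\{n-I(r)\}=4\delta\,\{1-I(r)/n\}.
$$
This also holds when the outputs are not distinct, because $-1\leq\Psi(0)$. By Lemma \ref{lem:transfer}, $\E I(r)\geq n/2$, so \eqref{eq:hits} gives $M\geq n/\{3V(r)\}$. Since $r\asymp T^{-1/2}$, we obtain $M\geq cT^{d/2}$ in general, and $M\geq cnT^{d/2}$ for a time-separated algorithm. Together with $M\geq cn$, this completes the proof.
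\end{proof}

\subsection{Technical Results}

\begin{lem}\label{lem:transfer}
Assume (A1). Take a $\delta$-accurate algorithm of cost $M<\infty$, a test family, and a measurable function $F(\beta^1,\dots,\beta^n)$ with values in $[-1,1]$. In the independent experiment, let $\widehat F$ be $F$ evaluated at the parameters of $\widehat X_1,\dots,\widehat X_n$ if these states are distinct, and $-1$ otherwise. Then $\E I\leq M$ and
$$
\E\widehat F\geq F^*-2\delta,\qquad\text{where}\quad F^*=\int F(\beta^1,\dots,\beta^n)\prod_{k=1}^ng_{\beta^k}(y_k)\,\mu(d\beta^k).
$$
\end{lem}

\begin{proof}
Partition $\mathbb R^{d_x}$ into dyadic cubes of side $2^{-j}$, and give them independent parameters with law $\mu$. Let $g^j(x,\cdot)=g_\beta$, where $\beta$ is the parameter of the cube containing $x$. Every realisation of $g^j$ lies in $\mathcal G$. Let $F_j(x_{1:n})$ be $F$ evaluated at the parameters of the cubes containing $x_1,\dots,x_n$ if these cubes are distinct, and $-1$ otherwise. Let $I_j$ and $\widehat X^j$ be the number of calls and the output under $g^j$. Applying the guarantees of the algorithm to each realisation and averaging,
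\begin{equation}\label{eq:finite}
\E I_j\leq M,\qquad\E F_j(\widehat X^j)\geq\E\,\Pi_{g^j}(F_j)-2\delta.
\end{equation}

Generate the parameter of a cube only when the cube is first met. The run under $g^j$ can then be coupled with the independent experiment so that they agree until two different states fall in the same cube. The independent experiment does not depend on $j$, and any finite set of states is separated by the cubes for all large $j$. Thus $I_j\wedge t\to I\wedge t$ almost surely for each $t$, which gives $\E I\leq M$. The independent experiment is therefore almost surely finite, and $\E F_j(\widehat X^j)\to\E\widehat F$ by bounded convergence.

For the right side of \eqref{eq:finite}, write
$$
\gamma_j(\varphi)=\int\varphi(x_{1:n})\prod_{k=1}^nf(x_{k-1},x_k)\,g^j(x_k,y_k)\,\nu(dx_k).
$$
Since $\nu$ has no atoms, the $2n$ coordinates of two independent prior paths are almost surely distinct. They lie in distinct cubes with probability tending to one. By Fubini's theorem, bounded convergence and $\int g_\beta\,\mu(d\beta)=1$,
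$$
\E\gamma_j(1)\to1,\qquad\E[\gamma_j(1)^2]\to1,\qquad\E\gamma_j(F_j)\to F^*.
$$
Finally $|\Pi_{g^j}(F_j)-\gamma_j(F_j)|\leq|1-\gamma_j(1)|$, which tends to zero in mean square. Let $j\to\infty$ in \eqref{eq:finite}.
\end{proof}

\begin{lem}\label{lem:response}
Let $\sigma$ be a symmetric law on $[-1,1]$ with variance $\sigma_2>0$, and let $e^\circ\in[0,1/2]$. For $e\in[-1,1]^n$, take independent $\xi_k$ with laws $(1+e_k\xi)\sigma(d\xi)$, and put
$$
\Psi(e)=\E\tanh\Big\{n^{-1/2}\sum_{k=1}^n(\xi_k-e^\circ\sigma_2)\Big\}.
$$
Then $\Psi$ is increasing in each coordinate. There is $c_3>0$, depending only on $\sigma_2$, such that $\partial\Psi/\partial e_k\geq c_3n^{-1/2}$ for all $k$ whenever $\max_j|e_j-e^\circ|\leq n^{-1/2}$.
\end{lem}

\begin{proof}
Write the argument of $\tanh$ as $S+n^{-1/2}\xi_k$, where $S$ is independent of $\xi_k$. Since $\sigma$ has mean zero,
$$
\frac{\partial\Psi}{\partial e_k}=\E\int\xi\,\{\tanh(S+n^{-1/2}\xi)-\tanh S\}\,\sigma(d\xi)\geq\frac{\sigma_2}{\sqrt n}\,\E\cosh^{-2}(|S|+1)>0.
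$$
We have $\E\xi_j=e_j\sigma_2$. Under the stated condition, $|\E S|\leq2$ and $\mathrm{Var}(S)\leq1$. Hence $\PP(|S|\leq4)\geq3/4$, which gives the lower bound.
\end{proof}

\end{document}
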